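# Exact group-conditional conformal prediction at all levels without crossing

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Balanced sampling; conformal prediction; overlapping groups; predictive distribution; quantile crossing.

*MSC 2020:* Primary 62G15; secondary 68Q32.

**Abstract:** Conformal prediction can provide exact coverage within each of many overlapping groups, but existing constructions treat one coverage level at a time. The resulting sets need not be nested, and sorting them destroys exactness. In this article, we construct nested prediction sets whose coverage is exact in finite samples, at every level and in every group. More generally, coverage is exact under every covariate shift in a given $d$-dimensional linear class. The method runs in polynomial time and requires only exchangeability for its validity. When the initial predictive distribution is correct, the integrated conditional coverage error with $n$ observations is $O(\sqrt{d/n})$, with no condition on the groups. This rate is optimal even for disjoint groups and even without nesting. We also show that, with a suitable initial fit, the integrated quantile loss is asymptotically no larger than that of the best linear quantile regression, however misspecified that model may be.

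## 1. INTRODUCTION

Conformal prediction, as developed by Vovk, Gammerman & Shafer (2005), has become a standard way to attach finite-sample guarantees to the output of a learning algorithm. The rank of a new score among the calibration scores is uniformly distributed, so one rank yields valid and nested prediction sets at all levels. The sets can therefore be read as a predictive distribution (Vovk et al., 2019; Chernozhukov, Wüthrich & Zhu, 2021).

In many applications, validity is also required within subpopulations defined by age, sex, region or medical history. Coverage conditional on the full covariate is unattainable in any useful distribution-free sense (Vovk, 2012; Barber et al., 2021), so one specifies a collection of groups, which usually overlap. In this article, we ask whether an informative predictive distribution can be exactly valid in all of these groups at once.

Earlier methods fall into two classes. Those in the first class keep the sets nested. Mondrian methods (Vovk, 2012; Boström, Johansson & Löfström, 2021) calibrate separately on the cells of a partition. They are exact for overlapping groups if all intersections are used as cells, but $d$ groups can have $2^d$ intersections. Taking the largest threshold among the groups that contain the new point (Barber et al., 2021) avoids this cost, but gives only a lower bound on coverage.

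Methods in the second class work at a fixed level. Jung et al. (2023) obtained approximate group coverage by quantile regression on the group indicators. Gibbs, Cherian & Candès (2025), whose work is the closest to ours, obtained exact coverage over any finite-dimensional class of covariate shifts. They randomize the dual solution of quantile regression, that is, the regression rank scores of Gutenbrunner & Jurečková (1992). Recent work on conditional guarantees includes Min, Peng & Zou (2026) and Aldirawi & Guo (2026). Regression quantiles at different levels can cross, however, so a 60% set may lie strictly inside a 50% set. Rearranging them (Chernozhukov, Fernández-Val & Galichon, 2010) can introduce a coverage error that persists with infinite data.

Several authors have considered calibration across levels. Carlier, Chernozhukov & Galichon (2017) studied population ranks that are mean-independent of the covariates. Allen et al. (2025) derived conformal guarantees from in-sample calibration, and Ding, Gibbs & Tibshirani (2025) obtained long-run marginal calibration for ordered online quantile forecasts. To our knowledge, no previous method gives nested threshold sets with exact finite-sample coverage on overlapping groups while remaining informative at sample sizes polynomial in $d$.

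There are two difficulties. First, the rank assigned to the new point must increase with its score. A joint fit over all levels offers no such guarantee, because the new score moves the fit against which it is ranked. We read the scores one binary digit at a time, and read a digit only after committing to respect it. Second, the ranks must be exactly balanced against the covariates on every data set. We achieve this by leaving the remaining digits of some scores unread and redistributing the mass of those observations. The main technical step is to show that few observations need this treatment, whatever the design.

Our contributions are thus an exact, nested, polynomial-time method, a matching pair of bounds on its statistical cost, and guarantees on its accuracy under misspecification.

Section 2.1 formulates the problem, Sections 2.2 and 2.3 construct the prediction sets, and Sections 2.4 and 2.5 study their accuracy. Section 3 gives an example in which the usual repairs for crossing fail, and Section 4 discusses limitations. All proofs are in the Appendix.

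## 2. METHODOLOGY AND MAIN RESULTS

### 2.1. Problem Setting

Let $(X_i,Y_i)$, $i=1,\ldots,N$, be exchangeable, where $N=n+1\ge2$. We observe the first $n$ pairs and $X_N$. A score $V(x,y)\in[0,1]$ is given, and we write $V_i=V(X_i,Y_i)$. The main example is an estimate of $\mathbb P(Y\le y\mid X=x)$ fitted on independent data, on which we condition.

We are also given a feature map $\phi(x)\in\mathbb R^d$ with $\mathbb E\|\phi(X_1)\|<\infty$. Write $\phi_i=\phi(X_i)$ and $\mathcal F=\{\phi(\cdot)^T\theta:\theta\in\mathbb R^d\}$. We seek randomized sets $C_\tau$, $0<\tau<1$, with three properties.

**(P1) Exactness.** For every $f\in\mathcal F$ and every $\tau$,
$$\mathbb E\big[f(X_N)\{\mathbb I(Y_N\in C_\tau)-\tau\}\big]=0.$$

**(P2) Nesting.** If $\tau\le\tau'$, then $C_\tau\subseteq C_{\tau'}$.

**(P3) Threshold form.** If $y\in C_\tau$ and $V(X_N,y')\le V(X_N,y)$, then $y'\in C_\tau$.

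If $\mathcal F$ contains the indicator of a group $G$ of positive probability, (P1) gives $\mathbb P(Y_N\in C_\tau\mid X_N\in G)=\tau$. For a general nonnegative $f$, it gives exact coverage after the distribution is reweighted by $f(X_N)$.

These properties can be met trivially by returning everything when an independent uniform variable is below $\tau$, and nothing otherwise. We therefore also consider the integrated conditional coverage error
$$\mathcal E=\mathbb E\int_0^1\big|\mathbb P(Y_N\in C_\tau\mid X_N,\mathcal D)-\tau\big|\,d\tau,$$
where $\mathcal D$ comprises the first $n$ observations and the randomization. The trivial method has $\mathcal E=1/3$. With $d$ independent fair binary attributes, the Mondrian method on intersections reduces to the trivial method with probability at least $1-n2^{-d}$.

### 2.2. Balanced Splitting

Consider an ordered list of points with known features $\phi_i$ and unread signs $\sigma_i\in\{-1,1\}$. The following routine either *passes* a point, giving it weight $w_i=\sigma_i$, or *censors* it, giving it a weight without reading its sign.

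Start with $w=0$, and let the set $F$ of free points be the whole list. Visit the points in order, skipping those that are no longer free. On visiting $t\in F$, let $H$ be the orthogonal projection of $\mathbb R^F$ onto $\{(\phi_j^T\theta)_{j\in F}:\theta\in\mathbb R^d\}$, and let $h=H_{tt}$.

(a) If $h>1/10$, censor $t$.

(b) Otherwise, pass $t$. Read $\sigma_t$, update
$$w_j\leftarrow w_j-(\sigma_t-w_t)\frac{H_{jt}}{1-h},\qquad j\in F\setminus\{t\},\tag{1}$$
and set $w_t=\sigma_t$. Then censor every $j\in F\setminus\{t\}$ with $|w_j|>1/2$.

A point leaves $F$ when it is passed or censored, and its weight does not change afterwards.

Updates that preserve linear constraints are the basis of the cube method of Deville & Tillé (2004), and sequential updates along a list were studied by Bondesson & Thorburn (2008). The least-squares direction in (1) is that of the Gram–Schmidt walk (Bansal et al., 2019). Those algorithms choose their own random signs. Here the signs are supplied by the data and may be arbitrary.

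**Proposition 1.** *Apply the routine to a list of $m\ge1$ points with arbitrary features.*

*(i) For every order and all signs, the final weights satisfy $w\in[-1,1]^m$ and $\sum_iw_i\phi_i=0$.*

*(ii) Suppose that the order is uniformly random, and that the signs are independent of each other and of the order, with means $\mu_i$. Then the expected number of censored points is at most*
$$11\sqrt{dm}+6\Big(m\sum_i\mu_i^2\Big)^{1/2}.$$

### 2.3. Ranks and Prediction Sets

Let $L=\lceil\log_2N\rceil$. A *cell of depth $l$* is an interval $[k2^{-l},(k+1)2^{-l})\subseteq[0,1]$, with the point 1 included in the last cell. Each cell holds a primary and a secondary list of points. The distinction between the lists is needed only for Theorems 3 and 4. Given all $N$ scores, we assign ranks $U_1,\ldots,U_N$ as follows.

**Step 1:** Draw independent $U(0,1)$ variables $\xi_i$ and $\omega_{il}$ for $i\le N$ and $0\le l<L$. Put all points in the primary list of $[0,1]$.

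**Step 2:** For $l=0,\ldots,L-1$ and each cell $I$ of depth $l$, let $\sigma_i=1$ if $V_i$ lies in the upper half of $I$, and $\sigma_i=-1$ otherwise. Apply the splitting routine separately to the two lists of $I$, in increasing order of $\omega_{il}$, and carry out Steps 3 and 4.

**Step 3:** Send each passed point to the half of $I$ that contains its score. It joins the primary list there if it came from the primary list and was passed before any point of that list was censored. Otherwise it joins the secondary list.

**Step 4:** Give each censored point the density $p_i$ that equals $(1-w_i)/|I|$ on the lower half of $I$ and $(1+w_i)/|I|$ on the upper half. It takes no further part in the splitting.

**Step 5:** Give each point that reaches depth $L$ the uniform density $p_i$ on its cell. For every $i$, let $U_i$ be the $\xi_i$-quantile of $p_i$.

Step 4 is analogous to Efron's (1967) redistribution of the mass of a censored observation, although here the algorithm imposes the censoring.

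Let $R(v)$ be the value of $U_N$ when $V_N$ is replaced by $v$, using the same draws in Step 1 for all $v$. Our prediction sets are
$$C_\tau=\{y:R(V(X_N,y))\le\tau\}.\tag{2}$$

**Theorem 1.** *The function $R$ is nondecreasing, and the sets (2) satisfy (P1)–(P3) for every exchangeable sequence, every score and every $n$. The whole function $R$ can be computed in $O(N^2d^2\log N)$ arithmetic operations.*

**Remark 1.** Ties among the scores and rank-deficient designs are allowed. If $V(x,y)$ is nondecreasing in a real response $y$, then $y\mapsto R(V(X_N,y))$ is a randomized predictive distribution, possibly with mass at infinity. Each set $C_{\tau'}\setminus C_\tau$ with $\tau<\tau'$ is then an interval with coverage exactly $\tau'-\tau$ in every group.

### 2.4. Accuracy Properties

We use the following conditions. Throughout, $C$ and $c$ denote positive absolute constants, and $u\log(e/u)$ is taken to be zero at $u=0$.

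(C1) The observations are independent and identically distributed.

(C2) The features satisfy $\|\phi(x)\|\le1$ for all $x$.

(C3) For some $\lambda>0$ and every cell $I$, the smallest eigenvalue of $\mathbb E[\phi_1\phi_1^T\mathbb I(V_1\in I)]$ is at least $\lambda|I|$.

(C4) The response lies in $[0,1]$, the class $\mathcal F$ contains the constants, and the smallest eigenvalue of $\mathbb E\phi_1\phi_1^T$ is $\lambda_0>0$.

Condition (C3) corresponds to the usual nonsingularity of the density-weighted design matrix in quantile regression. Condition (C4) is used only in Section 2.5. Our first bound needs no condition on the features. Define
$$\delta(x)=\sup_{t\in[0,1]}|\mathbb P(V_1\le t\mid X_1=x)-t|,\qquad \delta=\{\mathbb E\delta(X_1)^2\}^{1/2}.$$
Thus $\delta=0$ when the score is the true conditional distribution function and that function is continuous.

**Theorem 2.** *Under (C1), both $\mathbb E|U_N-V_N|$ and $\mathcal E$ are at most*
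$$C\Big\{\sqrt{d/N}+\delta\log(e/\delta)\Big\}.$$

The first term cannot be improved, even if nesting is dropped and overcoverage is allowed.

**Proposition 2.** *Let $d\le N$, and let $G_1,\ldots,G_d$ partition the covariate space. Consider any method that satisfies (P3) and has coverage at least $\tau$ in each group, for every $\tau$ and every exchangeable sequence. If (C1) holds, the groups have equal probabilities and $\delta=0$, then this method has $\mathcal E\ge c\sqrt{d/N}$.*

Group guarantees matter most when the conditional distribution cannot be estimated well, so that $\delta$ is not small. The next result shows that the adjustment remains small if the score is only approximately calibrated against $\mathcal F$. With the supremum taken over intervals $J\subseteq[0,1]$, let
$$\varepsilon=\sup_J\max\Big\{\big\|\mathbb E[\phi_1\{\mathbb I(V_1\in J)-|J|\}]\big\|,\ \big|\mathbb P(V_1\in J)-|J|\big|\Big\}.$$

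**Theorem 3.** *Under (C1)–(C3), for every $x$ and every $v\in[0,1]$,*
$$\mathbb E\big[|R(v)-v|\ \big|\ X_N=x\big]\le\frac C\lambda\Big\{n^{-1/2}+\varepsilon\log(e/\varepsilon)\Big\}.$$

### 2.5. Learning the Score

A score with small $\varepsilon$ can be learned without a model. For $\beta\in L^2([0,1];\mathbb R^d)$, let $V_\beta(x,y)$ be the largest maximizer over $u\in[0,1]$ of
$$uy-\int_0^u\phi(x)^T\beta(t)\,dt.$$
This function is nondecreasing in $y$. Take an independent training sample $(X_k',Y_k')$, $k\le n$, from the same distribution. Set $\eta=n^{-1/7}$ and $\beta_1=0$, and iterate
$$\beta_{k+1}=\beta_k-\eta g_k,\qquad g_k(t)=\phi(X_k')\big[\mathbb I\{V_{\beta_k}(X_k',Y_k')\le t\}-t\big].\tag{3}$$
Each $\beta_k$ is piecewise linear with at most $k$ pieces, so the iteration takes polynomially many arithmetic operations. It is stochastic subgradient descent on the dual problem of Carlier, Chernozhukov & Galichon (2017), and can also be viewed as the update of Ding, Gibbs & Tibshirani (2025) with covariates.

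For each of the $N$ points, independently, we choose a score function as follows. With probability $1-\eta$ it is $V_{\beta_k}$ for a uniformly drawn $k\le n$. With probability $\eta$ it is a constant drawn from $U(0,1)$. We regard these draws as part of the covariate.

Apply (2) with this score, and let $\hat q(\tau)=\sup(C_\tau\cap[0,1])$, with $\sup\emptyset=0$. Write $\rho_\tau(z)=z\{\tau-\mathbb I(z<0)\}$.

**Theorem 4.** *Under (C1), (C2) and (C4), these sets satisfy (P1)–(P3). Moreover, for $n\ge2$ and every $\beta\in L^2([0,1];\mathbb R^d)$,*
$$\mathbb E\int_0^1\rho_\tau\{Y_N-\hat q(\tau)\}\,d\tau\le\mathbb E\int_0^1\rho_\tau\{Y_N-\phi_N^T\beta(\tau)\}\,d\tau+\frac{\|\beta\|_2^2}{2n^{6/7}}+\frac{C\log n}{\lambda_0^{4/3}n^{1/7}}.$$

The comparison curves $\phi(x)^T\beta(\tau)$ are allowed to cross, and the response need not have a density. Exactness and nesting together therefore cost nothing asymptotically, in integrated quantile loss, relative to fitting every level separately.

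## 3. AN EXAMPLE: TWO OVERLAPPING GROUPS

Let $X=(A,B)\in\{0,1\}^2$ and $\phi(X)=(1,A,B)^T$. The value $(1,1)$ has probability $1/7$, and each other value has probability $2/7$. Given $X=(0,0)$, the response is uniform on $[0,1/2]\cup[1,3/2]$. Otherwise it is uniform on $[0,1]$.

We compute the population regression quantiles $q_{ab}(\tau)$, which are the targets of the single-level methods. Let
$$e(\tau)=\min\{(\tau-1/2)_+,\ 1/10,\ 1-\tau\}.$$
For $\tau\le9/10$, take
$$q_{00}=\tau+4e,\qquad q_{01}=q_{10}=\tau+e,\qquad q_{11}=\tau-2e.$$
For $\tau>9/10$, take $q_{00}=2\tau-1/2$, $q_{11}=3\tau-2$ and $q_{01}=q_{10}=(q_{00}+q_{11})/2$.

These curves are additive in $(a,b)$. Their coverages at $00,01,10,11$ are $\tau-e,\tau+e,\tau+e,\tau-2e$, respectively. The coverage errors are orthogonal to $\phi$, so the curves minimize the expected quantile loss.

They also cross, since $q_{11}(1/2)=1/2$ and $q_{11}(3/5)=2/5$. Rearrangement lowers $q_{11}(1/2)$ to $13/30$, so the 50% set covers only $43/90$ of the group $\{A=1\}$. Taking a running maximum raises $q_{11}(3/5)$ to $1/2$, so the 60% set covers $19/30$ of that group. Neither error is due to sampling.

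After rescaling $Y$ and $\phi$, Theorem 4 applies to this example. It gives nested sets with no error in group coverage, and their integrated loss is asymptotically at most that of the crossing curves.

## 4. CONCLUDING REMARKS

We have shown that exact coverage on overlapping groups is compatible with a single predictive distribution computed in polynomial time. For a correct initial fit, the cost has the same order, $\sqrt{d/n}$, as for $d$ disjoint groups without nesting.

The method is randomized. A new point that is censored at depth zero receives sets that are either empty or the whole space. Under (C1), this event has probability $O(\sqrt{d/n}+\delta)$, and it is included in all of our bounds. It would be useful to reduce this probability. We also do not know whether the logarithms in Theorems 2 and 3 are necessary, and we do not claim that the rate in Theorem 4 is sharp.

## APPENDIX A: PROOFS

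**Proof of Proposition 1.** (i) The vector $(w_j)_{j\in F}$ always has the form $(\phi_j^T\theta)_{j\in F}$. This holds initially, every column of $H$ has this form, and the form is preserved when $F$ shrinks. Since $H$ is an orthogonal projection, it follows that, at a visit to $t$,
$$\sum_{j\ne t}H_{jt}\phi_j=(1-h)\phi_t,\qquad\sum_{j\ne t}H_{jt}w_j=(1-h)w_t,\qquad\sum_{j\ne t}H_{jt}^2=h(1-h),\tag{A1}$$
where the sums run over $F\setminus\{t\}$. By the first identity, a pass preserves $\sum_iw_i\phi_i=0$.

Before each visit, all free weights lie in $[-1/2,1/2]$. By the third identity, (1) changes each weight by at most $(3/2)\{h/(1-h)\}^{1/2}\le1/2$. Hence all weights remain in $[-1,1]$.

(ii) Count a skipped point as a visit at which nothing happens. Let $W_k=\sum_{j\in F}w_j^2$ when $k$ points remain unvisited, and let $c_k$ be the number censored under rule (b) at the next visit. If that visit passes $t$, then by (A1) the sum of squares over $F\setminus\{t\}$ after (1) is
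$$W_k+w_t^2-2\sigma_tw_t+(\sigma_t-w_t)^2\frac h{1-h}\le W_k+w_t^2-2\sigma_tw_t+\frac52h.$$
Each point then censored removes more than $1/4$ from this sum. Skipping a point or applying rule (a) cannot increase it.

Given the past, $t$ is uniform among the $k$ unvisited points, and their signs retain their original distributions. The trace of $H$ is at most $d$. Therefore
$$\mathbb EW_{k-1}+\frac14\mathbb Ec_k\le\Big(1+\frac1k\Big)\mathbb EW_k+\frac{5d}{2k}+\frac2k\mathbb E\sum_{j\in F}|\mu_jw_j|.\tag{A2}$$
Put $\bar\mu^2=m^{-1}\sum_i\mu_i^2$. The unvisited points form a uniformly random $k$-subset containing $F$. By the Cauchy–Schwarz inequality, the last expectation is at most $\bar\mu(k\mathbb EW_k)^{1/2}$.

Define
$$\Psi_k=k\mathbb EW_k+\frac14\sum_{j>k}(j-1)\mathbb Ec_j.$$
Multiplying (A2) by $k-1$ and using $(k-1)(1+1/k)\le k$ gives
$$\Psi_{k-1}\le\Psi_k+5d/2+2\bar\mu\sqrt{\Psi_k}.$$
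Since $\Psi_m=0$, the maximum $\Psi^*=\max_k\Psi_k$ satisfies $\Psi^*\le5dm/2+2m\bar\mu\sqrt{\Psi^*}$. Hence $\sqrt{\Psi^*}\le\sqrt{5dm/2}+2m\bar\mu$.

Let $Z=\sum_kc_k$. A point counted in $c_k$ occupies one of the last $k-1$ positions of the list, and different points occupy different positions. Thus $\sum_k(k-1)c_k\ge1+\cdots+Z\ge Z^2/2$, and
$$\mathbb EZ\le\sqrt{8\Psi_0}\le\sqrt{20dm}+\sqrt{32}\,m\bar\mu.$$

Finally, at most $10d$ diagonal entries of $H$ exceed $1/10$. The expected number censored under rule (a) is therefore at most
$$\sum_{k=1}^m\min(1,10d/k)\le\sum_{k=1}^m\sqrt{10d/k}\le\sqrt{40dm}.$$
Adding the two bounds proves (ii). ■

**Proof of Theorem 1.** We first prove monotonicity. Fix the randomization and let $v<v'$. If they belong to the same cell of depth $L$, the two runs are identical. Otherwise, let $I$ be the smallest cell containing both. The runs agree at every ancestor of $I$, and they agree in $I$ until the sign of point $N$ is read.

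If point $N$ is censored at an ancestor or in $I$, that sign is never read, and $R(v)=R(v')$. If it is passed in $I$, it goes to the lower half under $v$ and to the upper half under $v'$. Its rank lies in the closure of the half to which it goes, so $R(v)\le R(v')$. This proves (P3), and (P2) is immediate from (2).

For (P1), let $S_I$ be the union of the two lists of $I$. We claim that
$$\sum_{i\in S_I}\phi_ip_i(u)=\frac1{|I|}\sum_{i\in S_I}\phi_i,\qquad u\in I.\tag{A3}$$
This holds at depth $L$. Suppose that it holds for both halves of $I$, and let $u$ lie in the upper half $I^+$. The passed points contribute
$$\frac2{|I|}\sum_{i\in S_{I^+}}\phi_i=\frac1{|I|}\sum_{i\text{ passed in }I}(1+w_i)\phi_i.$$
Each censored point contributes $(1+w_i)\phi_i/|I|$. Proposition 1(i), applied to both lists, gives (A3). The lower half is treated in the same way.

Integrating (A3) for $I=[0,1]$ shows that, given the data and the $\omega_{il}$, the sum $\sum_i\phi_i\{\mathbb I(U_i\le\tau)-\tau\}$ has mean zero. The construction treats the indices symmetrically, so the pairs $(\phi_i,U_i)$ are exchangeable. Each summand therefore has unconditional mean zero. Since $Y_N\in C_\tau$ exactly when $U_N\le\tau$, this proves (P1).

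The lists in a cell $I$ are the same for all candidate values $v\in I$. We can thus compute $R$ in one traversal, sending a copy of point $N$ to each half whenever it is passed and running the routine under both of its possible signs. A list of size $m$ requires $O(m^2d^2)$ operations if the projection is recomputed at every visit. The list sizes at depth $l$ sum to at most $n+2^l=O(N)$, which gives the stated cost. ■

**Proof of Theorem 2.** Fix $l<L$. Condition on all covariates, on the cells of depth $l$ that contain the scores, and on $\omega_{ij}$ for $j<l$. These determine the lists at depth $l$. The signs at that depth are conditionally independent, and the order in each list is independent of them and uniform.

Let $\mu_i$ be the conditional mean of $\sigma_i$, and let $I$ be the cell containing $V_i$. Given $X_i$, the probabilities of the two halves of $I$ differ by at most $4\delta(X_i)$. If $\delta(X_i)\le|I|/4$, the probability of $I$ is at least $|I|/2$, so
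$$|\mu_i|\le8\cdot2^l\delta(X_i).$$
If $\delta(X_i)>|I|/4$, this bound holds trivially.

There are at most $2^{l+1}$ lists, of total size at most $N$. By Proposition 1(ii), the Cauchy–Schwarz inequality and exchangeability,
$$\mathbb P(N\text{ is censored at depth }l)\le11\sqrt{2^{l+1}d/N}+48\cdot2^l\delta.$$
A point that reaches depth $l$ has $|U_i-V_i|\le2^{-l}$. Hence, for $0\le K\le L$,
$$\mathbb E|U_N-V_N|\le2^{-K}+\sum_{l<K}2^{-l}\,\mathbb P(N\text{ is censored at depth }l)\le2^{-K}+54\sqrt{d/N}+48K\delta.$$
Taking $K=\min\{L,\lceil\log_2(1/\delta)\rceil\}$ proves the first bound.

For the second, $V_N$ is independent of $\mathcal D$ given $X_N$, and
$$\int_0^1|\mathbb I(U_N\le\tau)-\mathbb I(V_N\le\tau)|\,d\tau=|U_N-V_N|.$$
It follows that $\mathcal E\le\mathbb E|U_N-V_N|+\delta$. ■

**Proof of Proposition 2.** Fix $\tau\in[1/4,3/4]$. Let $N_g$ be the number of the $N$ points in $G_g$, and let $K_g$ count those among them with $V_i\le\tau$. Given the unordered sample, the observations are a uniform permutation of fixed points, and hence exchangeable. The assumed validity shows that $\{Y_N\in C_\tau,X_N\in G_g\}$ has conditional probability at least $\tau N_g/N$. The event $\{V_N\le\tau,X_N\in G_g\}$ has conditional probability $K_g/N$. Thus
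$$\mathbb P(Y_N\in C_\tau,V_N>\tau)\ge\frac1N\sum_g\mathbb E(\tau N_g-K_g)_+.\tag{A4}$$
Since $\delta=0$, the score $V_N$ is uniform and independent of $(X_N,\mathcal D)$. By (P3), the left side of (A4) equals $\mathbb E\{\mathbb P(Y_N\in C_\tau\mid X_N,\mathcal D)-\tau\}_+$.

We use Hölder's inequality in the form $\mathbb E\sqrt Z\ge(\mathbb EZ)^{3/2}/(\mathbb EZ^2)^{1/2}$ for $Z\ge0$. Given $N_g=m\ge1$, the centred binomial variable $\tau m-K_g$ has variance at least $3m/16$ and fourth moment at most $3m^2$. Its positive part, whose mean is half of its mean absolute value, therefore has mean at least $c\sqrt m$.

Also, $\mathbb EN_g=N/d\ge1$ and $\mathbb EN_g^2\le2(N/d)^2$, so $\mathbb E\sqrt{N_g}\ge\sqrt{N/(2d)}$. The right side of (A4) is thus at least $c\sqrt{d/N}$. Integration over $\tau\in[1/4,3/4]$ completes the proof. ■

The next proof uses a standard maximal inequality.

**Lemma 1.** *If $a_i$ are fixed Euclidean vectors and $\omega_i$ are independent $U(0,1)$ variables, then*
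$$\mathbb E\sup_{0\le s\le1}\Big\|\sum_i\{\mathbb I(\omega_i<s)-s\}a_i\Big\|\le4\Big(\sum_i\|a_i\|^2\Big)^{1/2}.$$

*Proof.* By symmetrization, the left side is at most $2\,\mathbb E\sup_s\|\sum_i\zeta_i\mathbb I(\omega_i<s)a_i\|$, where the $\zeta_i$ are independent fair signs. Given the $\omega_i$, these sums are the successive values of a martingale. Doob's $L^2$ inequality gives the result. ■

**Proof of Theorem 3.** Fix $X_N=x$ and set $V_N=v$. Let $I_l$ be the cell of depth $l$ containing $v$, and let $A_l$ be its primary list. The points of $A_l$ passed before any censoring form an initial segment of the list. Let $s_l$ be the value of $\omega_{il}$ at the first point outside this segment, with $s_l=1$ if there is none. Then
$$A_{l+1}=\{i\in A_l:V_i\in I_{l+1},\ \omega_{il}<s_l\}.\tag{A5}$$
Put $\pi_0=1$ and $\pi_l=s_0\cdots s_{l-1}$, and let $K=\min\{L,\lceil\log_2(1/\varepsilon)\rceil\}$.

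Fix $l<K$, so that $2^l\le n$ and $2^l\varepsilon\le1$. With $\sigma_i$ denoting the sign in $I_l$, define
$$a_i=\mathbb I(V_i\in I_l)\,(\sigma_i\phi_i,\ \phi_i\phi_i^T).$$
We use the Frobenius norm on the second component, so $\|a_i\|^2\le2\,\mathbb I(V_i\in I_l)$. Let
$$\Delta_l=2+\Big\|\sum_{i\le n}(a_i-\mathbb Ea_1)\Big\|+\sum_{j=0}^l\sup_s\Big\|\sum_{i\in A_j,\,i\le n}\{\mathbb I(\omega_{ij}<s)-s\}a_i\Big\|.$$
The variables $\omega_{ij}$ at depth $j$ are independent of the data and of $A_j$. Moreover, $\mathbb P(V_1\in I_l)\le2^{1-l}$. Lemma 1 therefore gives
$$\mathbb E\Delta_l\le2+8(l+2)\sqrt{n2^{-l}}.\tag{A6}$$
Note also that $\Delta_l$ is independent of $\omega_{Nl}$.

Apply (A5) successively for $j<l$, and bound the contribution of point $N$ by 2. For every $s\in[0,1]$, this yields
$$\Big\|\sum_{i\in A_l,\,\omega_{il}<s}a_i-s\pi_ln\mathbb Ea_1\Big\|\le\Delta_l,\qquad\Big\|\sum_{i\in A_l,\,\omega_{il}\ge s}a_i-(1-s)\pi_ln\mathbb Ea_1\Big\|\le\Delta_l.$$
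Define
$$z(s)=\sum_{i\in A_l,\,\omega_{il}<s}\sigma_i\phi_i,\qquad M(s)=\sum_{i\in A_l,\,\omega_{il}\ge s}\phi_i\phi_i^T.$$
The first component of $\mathbb Ea_1$ has norm at most $2\varepsilon$, and (C3) controls the second. Hence
$$\|z(s)\|\le2n\varepsilon+\Delta_l,\qquad\lambda_{\min}\{M(s)\}\ge(1-s)\pi_ln\lambda2^{-l}-\Delta_l.$$
Set $r_l=2^l(10+4n\varepsilon+3\Delta_l)/(n\lambda)$. Whenever $(1-s)\pi_l\ge r_l$,
$$\lambda_{\min}\{M(s)\}\ge10+2\|z(s)\|.\tag{A7}$$

Suppose that $\pi_l>r_l$. Consider a point $t\in A_l$ with $\omega_{tl}<1-r_l/\pi_l$, and assume that no censoring precedes its visit. By (A7) at $s=\omega_{tl}$, its leverage $h=\phi_t^TM(s)^{-1}\phi_t$ is at most $1/10$, so it is passed.

Now take $s$ slightly larger than $\omega_{tl}$. After update (1), the remaining weights have the form $w_j=\phi_j^T\theta$, and balance gives $M(s)\theta=-z(s)$. By (A7), $|w_j|\le1/2$, so no censoring follows this visit either.

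By induction along the list, $s_l\ge1-r_l/\pi_l$, which implies $\pi_{l+1}\ge\pi_l-r_l$. The latter inequality is trivial if $\pi_l\le r_l$.

On the event $\sum_{j\le l}r_j\le1/2$, we thus have $\pi_j\ge1/2$ and $s_j\ge1-2r_j$ for all $j\le l$. On this event, $N\notin A_{l+1}$ requires $\omega_{Nj}\ge1-2r_j$ for some $j\le l$. By Markov's inequality and the independence of $r_j$ and $\omega_{Nj}$,
$$\mathbb P(N\notin A_{l+1})\le4\sum_{j\le l}\mathbb Er_j.$$
If point $N$ is censored at depth $l$, then $N\notin A_{l+1}$. Therefore
$$\mathbb E|R(v)-v|\le2^{-K}+\sum_{l<K}2^{-l}\,\mathbb P(N\notin A_{l+1})\le2^{-K}+8\sum_{j<K}2^{-j}\mathbb Er_j.$$
By (A6) and $2^j\le n$,
$$2^{-j}\mathbb Er_j\le C\lambda^{-1}\{\varepsilon+(j+2)2^{-j/2}n^{-1/2}\}.$$
Summing over $j$, and using $2^{-K}\le\varepsilon+1/N$ and $\lambda\le1$, proves the theorem. ■

**Proof of Theorem 4.** Properties (P1)–(P3) follow from Theorem 1, conditional on the training sample. We bound in turn the loss of the initial fit, its calibration error, and the effect of applying $R$.

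Define the convex function
$$\ell(\beta;x,y)=\max_{u\in[0,1]}\int_0^1\{t-\mathbb I(u\le t)\}\{y-\phi(x)^T\beta(t)\}\,dt.$$
The maximum is attained at $V_\beta(x,y)$, so $g_k$ is a subgradient of $\ell_k=\ell(\cdot\,;X_k',Y_k')$ at $\beta_k$, with $\|g_k\|_2\le1$. Averaging over $u$ shows that $\ell\ge0$. We also have $\ell(0;x,y)\le1/2$ and
$$\ell(\beta;x,y)\le\int_0^1\rho_t\{y-\phi(x)^T\beta(t)\}\,dt.\tag{A8}$$

For bounded $\beta$, let $B(u)=\int_0^u\phi(x)^T\beta(t)\,dt$, and let $Q$ be the greatest convex minorant of $B$ on $[0,1]$. Both functions are Lipschitz. The point $v=V_\beta(x,y)$ also maximizes $uy-Q(u)$, and $Q(v)=B(v)$. Thus, wherever the derivative exists, $Q'(t)\le y$ for $t<v$ and $Q'(t)\ge y$ for $t>v$. Integration by parts gives
$$\begin{aligned}\int_0^1\rho_t\{y-Q'(t)\}\,dt&=y(v-1/2)-Q(v)+\int_0^1Q\\&\le y(v-1/2)-B(v)+\int_0^1B=\ell(\beta;x,y).\end{aligned}\tag{A9}$$
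For almost every $t$, the quantile $\sup\{y\in[0,1]:V_\beta(x,y)\le t\}$ is $Q'(t)$ truncated to $[0,1]$. Truncation cannot increase the loss.

As in Zinkevich (2003), convexity and (3) imply
$$\|\beta_{k+1}-\beta\|_2^2\le\|\beta_k-\beta\|_2^2-2\eta\{\ell_k(\beta_k)-\ell_k(\beta)\}+\eta^2.\tag{A10}$$
Let $q(t)=\sup\{y\in[0,1]:V(X_N,y)\le t\}$ for the randomized score of Section 2.5. Sum (A10) over $k$, take expectations, and use (A8) and (A9). A constant score is chosen with probability $\eta$ and has loss at most 1. We obtain
$$\mathbb E\int_0^1\rho_t\{Y_N-q(t)\}\,dt\le\mathbb E\int_0^1\rho_t\{Y_N-\phi_N^T\beta(t)\}\,dt+\frac{\|\beta\|_2^2}{2\eta n}+\frac{3\eta}2.\tag{A11}$$

Next, conditional on the training sample, let $G(t)=\mathbb E[\phi_1\{\mathbb I(V_1\le t)-t\}]$. Then $G=(1-\eta)n^{-1}\sum_k\bar g_k$, where $\bar g_k$ is the mean of $g_k$ given the first $k-1$ training points. Taking $\beta=0$ in (A10) gives $\|\beta_{n+1}\|_2^2\le2\eta n$, and hence $\|n^{-1}\sum_kg_k\|_2^2\le2/(\eta n)$. The martingale differences $g_k-\bar g_k$ are orthogonal and have second moments at most 1. Therefore
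$$\mathbb E\|G\|_2^2\le6/(\eta n)=6n^{-6/7}.\tag{A12}$$

To pass to a uniform bound, write $1=\phi^T\theta_0$, where $\|\theta_0\|\le\lambda_0^{-1/2}$. Let $G_0(t)=\theta_0^TG(t)=\mathbb P(V_1\le t)-t$ and $\varepsilon_0=\sup_t|G_0(t)|$. If $G_0(t)=a>0$, then $t+a\le1$ and $G_0(t+u)\ge a-u$ for $0\le u\le a$. A symmetric argument applies to negative values. Hence
$$\varepsilon_0^3\le3\|G_0\|_2^2\le3\|G\|_2^2/\lambda_0.$$
By (C2), $\|G(t)-G(s)\|\le2|t-s|+2\varepsilon_0$. Averaging over $s$ in a subinterval of $[0,1]$ that contains $t$ and has length $b$ gives
$$\|G(t)\|\le b^{-1/2}\|G\|_2+2b+2\varepsilon_0.$$
Take $b=\|G\|_2^{2/3}\le1$, or let $b\downarrow0$ if this is zero. The discrepancy on any interval is a difference of two values or left limits of $G$ or $G_0$. It follows that $\varepsilon\le C\lambda_0^{-1/3}\|G\|_2^{2/3}$, and (A12) yields
$$\mathbb E\varepsilon\le C\lambda_0^{-1/3}n^{-2/7}.\tag{A13}$$

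Finally, the constant scores ensure that (C3) holds with $\lambda=\eta\lambda_0$. Because $R$ and $V(X_N,\cdot)$ are nondecreasing, $\hat q(t)$ and $q(t)$ are the lengths of the corresponding lower level sets in $[0,1]$. By Fubini's theorem,
$$\int_0^1|\hat q(t)-q(t)|\,dt\le\int_0^1|R(V(X_N,y))-V(X_N,y)|\,dy.$$
Apply Theorem 3 conditional on the training sample and $X_N$. By (A13) and the inequality $\varepsilon\log(e/\varepsilon)\le\varepsilon\log n+1/n$, the right side has expectation at most
$$\frac C{\eta\lambda_0}\Big(n^{-1/2}+\lambda_0^{-1/3}n^{-2/7}\log n\Big)\le\frac{C\log n}{\lambda_0^{4/3}n^{1/7}}.$$
Since each $\rho_t$ is 1-Lipschitz, adding this bound to (A11) completes the proof. ■
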